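\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Size-Independent Adaptive Stabilization of Sparse Linear Networks with Unknown, Slowly Varying Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For dense unstable plants with many inputs, the worst-case transient of every adaptive controller is exponential in the dimension. We show that this obstruction disappears on networks. We study state feedback for discrete-time linear systems with unknown time-varying matrices on a known graph of bounded degree, with a bounded number of locally acting inputs per node. The only prior knowledge of the dynamics is a bound on the matrices and on the Riccati solutions of the frozen systems. We construct a deterministic distributed controller whose $\ell^2$-gain, decay rate, communication speed, and tolerated drift per coupling are all independent of the number of nodes. On graphs of polynomial growth, learning needs almost no extra communication speed: if linear controllers that know the model have uniformly bounded cost with $v_0\ge1$ hops per time step, then any speed $v>v_0$ suffices without the model. A chain with $v_0=1$ shows that the inequality must be strict. On the same chain, the certainty-equivalent adaptive linear quadratic regulator has exponentially large transients, whatever estimator it uses. Our constants are very large, so the results describe what feedback can achieve and do not provide a practical tuning.
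\end{abstract}

\noindent\textbf{Keywords:} adaptive control, networked systems, linear time-varying systems, finite gain, communication delays, string stability

\section{Introduction}

A power grid or a vehicle platoon consists of many subsystems, each of which interacts with a few neighbors. Their parameters are uncertain and drift over time, which makes such networks natural candidates for adaptive control. A guarantee for a network should not degrade when subsystems are added.

The standard adaptive design feeds a parameter estimate to a model-based controller. \citet{bartos} analyze a particularly simple instance, in which a projected least mean square (LMS) estimator drives the certainty-equivalent linear quadratic regulator (LQR). They prove finite-gain stability for bounded disturbances, provided that the parameters have finite total variation and stay in a known convex, pointwise stabilizable set of small diameter. In a network of $N$ subsystems with fixed local uncertainty, this diameter grows like $\sqrt N$.

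The difficulty is not confined to that analysis. An estimator learns a coupling only after a signal has crossed it. A pulse traveling through a large network therefore keeps meeting couplings about which nothing has been learned, and each of them may amplify it.

We ask whether an adaptive controller can prevent this with constants that do not depend on $N$, and how fast its nodes must communicate to do so.

\subsection{Related Work}

\hspace{16pt}\textbf{Adaptive control with time-varying parameters:} Exponential stability under slow variation is known for convex parameter sets of any size, using the projection algorithm \citep{miller}. \citet{ygw} obtain bounded-input bounded-output stability by chasing convex bodies. The constants in these results depend on the parameter set of the whole plant.

\textbf{Dependence on the dimension:} Adaptive controllers with finite $\ell^2$-gain go back to \citet{cusumano}. For fully actuated time-invariant systems, \citet{cghm} obtain a gain that is essentially exponential in the dimension, and \citet{chenhazan} show that exponential cost is unavoidable for dense systems. Milder dependence is available when there are few unstable modes \citep{hu}, and \citet{boveiri} pursue nearly dimension-free performance through mirror descent.

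\textbf{Unknown networks:} Classical decentralized adaptive control works in continuous time and relies on weak or suitably structured couplings \citep{ioannou,gavel}. \citet{fattahi} learn distributed controllers from stochastic data, given a stabilizing controller. The closest work is that of \citet{yhw}, whose distributed scheme stabilizes an unknown network under communication delays and is designed to scale with local quantities. It bounds peak values, and it assumes constant parameters, a known disturbance bound, and a known convex set of models that all admit localized finite impulse responses. We need none of these three assumptions and bound the energy gain. Their scheme avoids identification experiments, whereas Theorem~\ref{thm:lower} shows that size-independent worst-case bounds require probing.

\textbf{Known networks:} Distributed design becomes convex when information travels at least as fast as the dynamics \citep{bamieh,rotkowitz}, and faster communication allows disturbances to be localized \citep{sls}. The LQR gain of a uniformly stabilizable network decays with distance \citep{shin}. These results assume that a model is available.

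\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) concerns networks with bounded degree, bounded matrices, a bounded number of local inputs per node, and measured states. If the Riccati solutions are uniformly bounded, a single distributed controller achieves exponential stability and finite $\ell^2$-gain with constants independent of $N$. All couplings may drift simultaneously and forever, at a small rate that is also independent of $N$. The Riccati bound is necessary even when the model is known. We do not need a small or convex parameter set, a disturbance bound, or an initial stabilizing controller.

On graphs of polynomial growth, the controller works at every communication speed strictly above a speed $v_0\geq1$ that suffices for model-based linear control. There it also bounds the peak at every node independently of $N$.

Theorem~\ref{thm:lower} gives the corresponding limits. The strict inequality cannot be dropped at $v_0=1$, controllers that do not probe have exponential transients, and certainty equivalence tolerates a drift of at most order $1/N$ on a ring.

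The main new ingredient is an \emph{alarm}. Nodes that hear of a large signal far away identify their surroundings with very weak probes before it arrives. These probes are too weak to do harm, and any disturbance that falsifies them is large enough to pay for the resulting transient.

\subsection{Outline and Notation}

\hspace{16pt}\textbf{Outline:} After the problem statement in Section~\ref{sec:setup}, Section~\ref{sec:method} describes the controller and its guarantees. Section~\ref{sec:example} derives the lower bounds from an example, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

\textbf{Notation:} The network is a connected undirected graph with $N$ nodes and distance $d(i,j)$. Superscripts indicate nodes, as in $x^i$ and $A^{ij}$. We write $\|\cdot\|$ for Euclidean and spectral norms, and set $\|x\|_2=\|x\|$ and $\|x\|_\infty=\max_i\|x^i\|$. A block matrix has \emph{range} $r$ if its block $(i,j)$ vanishes whenever $d(i,j)>r$. A \emph{channel} $c$ is one scalar input, located at its node, and $e_c$ is the corresponding unit vector.

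\section{Problem Setup}\label{sec:setup}

The stacked states and inputs of the nodes evolve according to
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad k=0,1,\dots
\end{equation}
The matrices and the disturbances are unknown, and the disturbances are arbitrary. We fix integers $\Delta,m\ge1$ and real numbers $M,\bar p>1$.

\begin{assumption}[Network]\label{ass:net}
Each node has at most $\Delta$ neighbors and at most $m$ channels. Each $A_k$ has range $1$, each $B_k$ has range $0$, and $\|A_k\|,\|B_k\|\le M$.
\end{assumption}

Nodes without inputs are allowed, and the local state dimensions are unrestricted. The graph has \emph{polynomial growth} if every ball of radius $r$ contains at most $(1+r)^\Delta$ nodes. Chains, rings, and grids are examples.

A controller has \emph{speed} $v\ge1$ if $u^i_k$ is a deterministic function of
\begin{equation}\label{eq:info}
\{x^j_t:\ t\le k,\ d(i,j)\le v(k-t+1)\}.
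\end{equation}
Messages thus travel $v$ hops per sampling period, while the dynamics travel one. The controller may use the graph, the local dimensions, the constants above, and a common clock.

For $v_0\in[1,\infty]$, let $\Theta(v_0)$ be the set of pairs $(A,B)$ as in Assumption~\ref{ass:net} for which there are matrices $U_t$ of range $v_0(t+1)$ such that
\begin{equation}\label{eq:known}
X_0=I,\qquad X_{t+1}=AX_t+BU_t,\qquad \sum_{t\ge0}\big(\|X_tx\|^2+\|U_tx\|^2\big)\le\bar p\|x\|^2\quad\forall x.
\end{equation}
This holds whenever some linear controller of speed $v_0$, designed with full knowledge of $(A,B)$, has cost at most $\bar p\|x_0\|^2$ without disturbances. In particular, $\Theta(\infty)$ consists of the stabilizable pairs whose Riccati solution with unit weights satisfies $P\preceq\bar pI$.

\begin{assumption}[Parameters]\label{ass:par}
For all $k$, $(A_k,B_k)\in\Theta(v_0)$, and every block of $A_{k+1}-A_k$ and of $B_{k+1}-B_k$ has norm at most $\varepsilon$.
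\end{assumption}

\begin{definition}\textbf{($\ell^2$-gain)}\label{def:gain}
The closed loop has gain $\gamma$ with bias $b\ge0$ if, for all $x_0$, all disturbances, and all $T$,
\[
\sum_{k=0}^T\big(\|x_k\|^2+\|u_k\|^2\big)\le\gamma\Big(\|x_0\|^2+\sum_{k=0}^T\|w_k\|^2\Big)+b.
\]
\end{definition}

We seek a controller with $b=0$ for which $\gamma$, $v$, and $\varepsilon>0$ do not depend on $N$.

\section{Proposed Method}\label{sec:method}

The controller has two modules. The model learner keeps a record of the impulse response of each channel, and the policy update converts nearby records into feedback. Time is divided into \emph{epochs} of $T=s_2S$ steps. An epoch consists of \emph{slots} $s=0,\dots,s_2-1$ of $S$ steps, and a slot consists of \emph{frames} of $H$ steps. The controller restarts in every epoch, so we count time from the start of the current one. Appendix~\ref{app:prelim} specifies all tuning parameters.

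\subsection{Model Learner}

A \emph{record} of channel $c$ is a list of vectors $\hat Z^c_0,\dots,\hat Z^c_{H-1}$ of norm at most $M^H$, where $\hat Z^c_h$ is supported within distance $h$ of $c$. It is \emph{$\delta$-accurate} for $(A,B)$ if
\[
\|\hat Z^c_h-A^hBe_c\|\le\delta,\qquad 0\le h<H.
\]
The true impulse response is itself a record. The records of all channels form the columns of matrices $\hat Z_h$, which estimate the Markov parameters $Z_h:=A^hB$.

We color the channels with $\chi$ colors so that distinct channels within distance $2H$ have different colors. A channel has its \emph{turn} in the slots whose index equals its color modulo $\chi$. Given a stride $r$, a lead $\ell:=\chi+1$, and a small $\kappa\in(0,1]$, define
\begin{equation}\label{eq:levels}
\rho^i_s:=\max_{d(i,j)\le rs}\|x^j_0\|,\qquad \sigma^i_s:=\max\{\rho^i_s,\ \kappa\rho^i_{s+\ell}\}.
\end{equation}
The first quantity measures the initial states that can have affected the surroundings of node $i$ directly by slot $s$. The second also looks $\ell$ slots further, with the small weight $\kappa$. Node $i$ has an \emph{alarm} in slot $s$ if
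\begin{equation}\label{eq:alarm}
\kappa\rho^i_{s+\ell}>\rho^i_s.
\end{equation}

A channel $c$ at node $i$ \emph{probes} in slot $s$ by applying the input $a=\Gamma^s\sigma^i_s$ at time $sS$. Its new record $\hat Z^c_h$ is $x_{sS+h+1}/a$, restricted to the nodes within distance $h$ of $i$ and projected onto the Euclidean ball of radius $M^H$. If $a=0$, the record is zero. The factor $\Gamma^s$ lets each probe dominate the remains of earlier ones, a device taken from \citet{chenhazan} and \citet{cghm}.

\subsection{Policy Update}

Any rule with the following three properties can serve as the policy update.

\begin{definition}\textbf{(Local design)}\label{def:design}
Let $\Theta$ be a set of pairs as in Assumption~\ref{ass:net}, let $v_0\in[1,\infty)$, and let $q\in\{2,\infty\}$. A local design for $\Theta$ of speed $v_0$ in the $q$-norm, with constants $H,L,c_0$ and $\delta\in(0,1]$, maps each collection of records to matrices $K_0,\dots,K_{H-1}$ such that:
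\begin{enumerate}[label=(D\arabic*)]
\item $K_t$ has range $v_0(t+1)$, and its blocks have norm at most $c_0$.
\item Block row $i$ of $K_t$ depends only on the records of channels within distance $L$ of $i$.
\item If $(A,B)\in\Theta$ and all records are $\delta$-accurate for $(A,B)$, then the policy
\begin{equation}\label{eq:policy}
u_k=\sum_{t=0}^kK_tx_{k-t},\qquad 0\le k<H,
\end{equation}
applied to $x_{k+1}=Ax_k+Bu_k$, gives $\|x_H\|_q\le\frac12\|x_0\|_q$ for every $x_0$.
\end{enumerate}
\end{definition}

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Distributed Adaptive Control with Alarms} (one epoch, $s_1:=s_0+\chi$)
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{Waiting slots}, $0\le s<s_0$. All inputs are zero.
\item \emph{Survey slots}, $s_0\le s<s_1$. Each channel probes in its turn. All other inputs are zero.
\item \emph{Regulation slots}, $s_1\le s<s_2$. In the first frame, a channel probes if it has its turn and its node has an alarm, and all other inputs are zero. In each remaining frame, policy~\eqref{eq:policy} is restarted from the current state, using the latest records from the slots before $s$.
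\end{enumerate}}}

\subsection{Closed-loop Analysis}

We begin with the learner. Let $\Lambda$ and $D$ be the constants of Appendix~\ref{app:prelim}, and measure the disturbance near node $l$ by
\[
\bar w^l:=\Lambda^T\max\{\|w^j_k\|:\ k<T,\ d(j,l)\le rs_2\}.
\]

\begin{lemma}\textbf{(Model learner bounds)}\label{lem:learner}
Let Assumption~\ref{ass:net} hold, and run one epoch of Algorithm~1 with a local design and the parameters of Appendix~\ref{app:prelim}.
\begin{enumerate}[a)]
\item For $1\le s\le s_2$, $k\le sS$, and $d(i,l)\le D$,
\begin{equation}\label{eq:local}
\|x^i_k\|\le\max\{\Lambda^S\Gamma^{s-1}\sigma^l_s,\ \bar w^l\}.
\end{equation}
\item Suppose that $(A_k,B_k)$ is constant. If the record of a channel at node $l$ that is used in regulation slot $s$ is not $\delta$-accurate, then $\rho^l_{s+1}\le\kappa^{-s_2}\bar w^l$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:learner}.\end{proof}

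Part b) takes the place of persistency of excitation. A record can be wrong only where the nearby initial states are bounded by a fixed multiple of the nearby disturbances.

We next construct local designs. The matrix $A$ cannot be recovered from the records in general, because the network need not be controllable.

\begin{proposition}\textbf{(Local LQR from records)}\label{prop:lqr}
Under Assumption~\ref{ass:net}, there is a local design for $\Theta(\infty)$ in the $2$-norm whose speed and constants depend only on $\Delta,m,M,\bar p$.
\end{proposition}
\begin{proof}
The LQR gain, restricted to the directions that the inputs can reach, is close to a fixed polynomial in the Markov parameters and their transposes. See Appendix~\ref{app:lqr}.
\end{proof}

\begin{proposition}\textbf{(Local design at a given speed)}\label{prop:speed}
Let Assumption~\ref{ass:net} hold on a graph of polynomial growth, and let $v_0\in[1,\infty)$. There is a local design for $\Theta(v_0)$ of speed $v_0$, valid in both norms, whose constants depend only on $\Delta,m,M,\bar p,v_0$.
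\end{proposition}
\begin{proof}
Each node solves a convex program on a ball, and the solutions are averaged. See Appendix~\ref{app:speed}.
\end{proof}

Together with Lemma~\ref{lem:learner}, these designs give the main result.

\begin{theorem}\textbf{(Size-independent stability)}\label{thm:main}
Let Assumption~\ref{ass:net} hold, and consider either of the following cases.
\begin{enumerate}[a)]
\item The graph is otherwise arbitrary, $v_0=\infty$, $q=2$, and $v$ is a suitable finite speed that depends only on $\Delta,m,M,\bar p$.
\item The graph has polynomial growth, $1\le v_0<v<\infty$ are arbitrary, and $q\in\{2,\infty\}$.
\end{enumerate}
There are $\varepsilon>0$, $c<\infty$, and $\alpha\in(0,1)$, depending only on $\Delta,m,M,\bar p,v_0,v$, and an instance of Algorithm~1 of speed $v$, such that
\begin{equation}\label{eq:iss}
\|x_k\|_q+\|u_k\|_q\le c\Big(\alpha^k\|x_0\|_q+\sum_{t<k}\alpha^{k-t}\|w_t\|_q\Big),\qquad\forall k\ge0,
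\end{equation}
for all matrices satisfying Assumption~\ref{ass:par}, all initial states, and all disturbances. In particular, the closed loop has zero bias and an $\ell^2$-gain that is independent of $N$ and of the local state dimensions.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Discussion}

If any controller has gain $\gamma$ on a constant pair $(A,B)$, then $P\preceq\gamma I$. Case a) is therefore a characterization. A family of time-invariant networks satisfying Assumption~\ref{ass:net} can be controlled with uniformly bounded gain without the models if and only if this is possible with the models.

Case b) with $q=\infty$ is a form of string stability \citep{swaroop}: bounded disturbances at all nodes produce bounded states at all nodes, uniformly in $N$. The theorem also says something for $N=1$. For a dense plant with $m$ inputs, the gain depends on $m,M,\bar p$ but not on the number of states. This is consistent with \citet{chenhazan}, whose hard instances have as many inputs as states.

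Since the bias is zero, the small-gain theorem applies. An additional unmodeled term in~\eqref{eq:sys} of norm at most $\eta(\|x_k\|^2+\|u_k\|^2)^{1/2}$, possibly nonlinear and of long range, preserves finite gain when $2\gamma\eta^2<1$. This margin is again independent of $N$. Each node uses data from a bounded ball and a bounded time window, so its workload does not grow with $N$ either.

The constants produced by our proof are far too large for practical use. Moreover, Algorithm~1 repeats its survey in every epoch even when the records are still good, so we make no claim of near-optimal cost.

\section{Analytical Example}\label{sec:example}

Consider scalar nodes $i=0,\dots,N-1$, with $N\ge3$ and
\begin{equation}\label{eq:chain}
x^i_{k+1}=\theta^i_kx^{i-1}_k+u^i_k+w^i_k,\qquad|\theta^i_k|\le M.
\end{equation}
In the \emph{chain}, node $0$ has no coupling term. In the \emph{ring}, indices are taken modulo $N$. With known parameters, the input $u^i=-\theta^ix^{i-1}$ reaches the origin in one step. Both networks thus belong to $\Theta(1)$ with $\bar p=1+M^2$, and Theorem~\ref{thm:main} applies for every $v>1$.

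Call a deterministic controller \emph{non-probing} if $u^i_k=0$ whenever the states of node $i$ and its neighbors have been zero up to and including time $k$. Such a controller may be centralized.

\begin{theorem}\textbf{(Limits of size-independent adaptation)}\label{thm:lower}
Let $M>1$.
\begin{enumerate}[a)]
\item Suppose that a controller of speed $v$ has gain $\gamma$, with some bias $b$, on all chains with constant parameters. Then $\gamma\ge M^{2n_v}$, where $n_1=N-1$ and $n_v=\min\{N-1,\lfloor v/(v-1)\rfloor\}$ for $v>1$.
\item For every non-probing controller, there are a chain with constant parameters and a unit initial state such that $\|x_{N-1}\|_\infty\ge M^{N-1}$ with $w\equiv0$.
\item Let $u_k=K_{\mathrm{LQR}}(\hat\theta_k)x_k$ be the certainty-equivalent LQR with unit weights, driven by any deterministic causal estimator of $\theta$. This controller is non-probing. On the ring, there are parameters with $|\theta^i_{k+1}-\theta^i_k|\le2M/N$ and a unit initial state such that $\|x_k\|\ge M^k$ for all $k$ with $w\equiv0$.
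\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For the chain, a size-independent gain is therefore attainable \emph{if and only if} $v>1$, although $v=1$ suffices with a known model. Part c) covers the algorithm of \citet{bartos} with every step size. It does not conflict with their theorem, which assumes a small parameter set.

The example also explains why Assumption~\ref{ass:par} bounds the drift per step and not the total variation per node. If $\theta^i$ may jump once from $0$ to $\pm M$, at time $i-1$, then no deterministic controller can keep a pulse starting at node $0$ from growing by the factor $M^{N-1}$.

\section{Conclusion and Outlook}\label{sec:conclusion}

For uniformly stabilizable networks with bounded degree, bounded matrices, and boundedly many local inputs, not knowing the slowly varying model increases the gain by a factor that is independent of the size of the network. On graphs of polynomial growth, an arbitrarily small increase in communication speed is enough, and the chain shows that some increase can be necessary. Open problems include output feedback, the speed threshold on graphs of exponential growth, and designs with moderate constants.

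\appendix
\section{Technical Proofs}

\subsection{Notation and Preliminaries}\label{app:prelim}

Let $\beta_R$ be a nondecreasing integer bound on the size of all balls of radius $R$. We take $\beta_R=(\Delta+1)^{\lfloor R\rfloor}$ in general, and $\beta_R=(1+\lfloor R\rfloor)^\Delta$ under polynomial growth. For $q\in\{2,\infty\}$, a matrix $X$ of range $R$, and the vector $f$ with entries $f^i=\max_{d(i,j)\le R}\|x^j\|$, the Schur test gives
\begin{equation}\label{eq:schur}
\|X\|_q\le\beta_R\max_{i,j}\|X^{ij}\|,\qquad\|f\|_q\le\beta_R\|x\|_q.
\end{equation}
Ranges add under matrix multiplication.

Given a local design of speed $v_0$ and a speed $v>v_0$, we choose the parameters in the following order.
\begin{enumerate}[leftmargin=*]
\item Set $\Lambda=M\beta_1+Mc_0H\beta_{v_0H}+M+1$, $D=L+2v_0H$, and $\chi=m\beta_{2H}$. A greedy coloring needs at most $\chi$ colors.
\item Set $S=(J+1)H$, with the integer $J$ so large that
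\begin{equation}\label{eq:S}
2^{-J}\Lambda^H\le\tfrac12,\qquad S\ge L+2H,\qquad r:=v_0S+D<vS.
\end{equation}
\item Set $\Gamma=\beta_H\Lambda^{H+S}/\delta$. Choose $s_0\ge1$ such that $r(s+\ell)\le vSs$ for all $s\ge s_0$.
\item Set $C_1=\Gamma^{s_1}\beta_{r(s_1+\ell)}$, and choose $s_2$ with $2^{-(s_2-s_1)}C_1\le\frac18$.
\item Choose $\kappa$, and then $\varepsilon$, as in Appendix~\ref{app:main}.
\end{enumerate}
None of these choices involves $N$.

Algorithm~1 then has speed $v$. A probe in slot $s\geq s_0$ depends on $x_0$ within distance $r(s+\ell)\le vSs$, as~\eqref{eq:info} allows. A record used by node $i$ in slot $s$ depends on $x_0$ within distance $L+vS(s-1)\le vSs$ of $i$. It also depends on states within distance $L+H\le S-H$ that are at least $S-H$ steps old. Finally, policy~\eqref{eq:policy} respects~\eqref{eq:info} by (D1).

\subsection{Proof of Lemma~\ref{lem:learner}}\label{app:learner}
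\begin{proof}
a) Let $\pi_k$ be the vector of probes at time $k$. It vanishes unless $k=s'S$ for some slot $s'$. Each node has at most one channel of each color, so $\|\pi^j_{s'S}\|\le\Gamma^{s'}\sigma^j_{s'}$. By (D1) and the choice of $\Lambda$, whatever the records are,
\[
\|x^i_{k+1}\|\le\Lambda\max\Big\{\|\pi^i_k\|,\ \|w^i_k\|,\ \max_{t\le k,\ d(i,j)\le v_0(k+1-t)}\|x^j_t\|\Big\}.
\]
By induction, $\|x^i_k\|$ is at most the largest of the numbers
\[
\Lambda^k\|x^j_0\|\quad\big(d(i,j)\le v_0k\big),\qquad\Lambda^{k-t}\|\pi^j_t\|,\ \ \Lambda^{k-t}\|w^j_t\|\quad\big(t<k,\ d(i,j)\le v_0(k-t)\big).
\]
Now let $k\le sS$ and $d(i,l)\le D$. The disturbance terms are at most $\bar w^l$, because $D+v_0T\le rs_2$. A nonzero probe term has $t=s'S$ with $s'\le s-1$ and
\[
d(j,l)\le D+v_0S(s-s')\le r(s-s').
\]
By~\eqref{eq:levels}, this implies $\sigma^j_{s'}\le\sigma^l_s$. Since $\Gamma\ge\Lambda^S$, the term is at most $\Lambda^{S(s-s')}\Gamma^{s'}\sigma^l_s\le\Lambda^S\Gamma^{s-1}\sigma^l_s$. The initial-state terms obey the same bound with $s'=0$, because $\|x_0^j\|\le\sigma^j_0$. This proves~\eqref{eq:local}.

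b) Let $c$ be the channel, and let $s'\in[s_0,s)$ be the slot of its latest probe before slot $s$. We first show that
\begin{equation}\label{eq:unclean}
\sigma^l_{s'}\le\bar w^l.
\end{equation}
Suppose otherwise, so that $a=\Gamma^{s'}\sigma^l_{s'}>0$. No feedback acts during the first frame of a slot. For $h<H$, the difference $x_{s'S+h+1}-aA^hBe_c$ is thus the open-loop response to $x_{s'S}$, to the disturbances, and to the other probes of slot $s'$. Within distance $h$ of $l$, this response involves only nodes within distance $2H\le D$ of $l$. By the coloring, no other channel probes there. By~\eqref{eq:local}, each block of the difference within distance $h$ of $l$ has norm at most
\[
\Lambda^H\max\{\Lambda^S\Gamma^{s'-1}\sigma^l_{s'},\ \bar w^l\}=\Lambda^{H+S}a/\Gamma=\delta a/\beta_H.
\]
The projection does not increase the error, because $\|A^hBe_c\|\le M^H$. The record is then $\delta$-accurate, which is a contradiction.

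From~\eqref{eq:unclean} we get $\rho^l_{s'+\ell}\le\kappa^{-1}\bar w^l$. Each later turn $s''<s$ of channel $c$ is a regulation slot without an alarm. Since $\ell\geq\chi$,
\[
\rho^l_{s''+\ell}\le\kappa^{-1}\rho^l_{s''}\le\kappa^{-1}\rho^l_{(s''-\chi)+\ell}.
\]
Let $s^*$ be the last turn of $c$ before slot $s$, possibly $s'$ itself. Induction over the turns gives $\rho^l_{s^*+\ell}\le\kappa^{-s_2}\bar w^l$. Finally, $s^*\ge s-\chi$, and hence $s^*+\ell\ge s+1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lqr}}\label{app:lqr}
\begin{proof}
The construction combines a predictor in the style of subspace predictive control \citep{favoreel} with polynomial approximation of inverses \citep{demko}. In this proof, $C$ denotes constants that depend only on $M$ and $\bar p$.

Let $(A,B)\in\Theta(\infty)$ have LQR gain $K_\star$, and put $F=A+BK_\star$. From $F^\top PF=P-I-K_\star^\top K_\star$ and $I\preceq P\preceq\bar pI$ we obtain
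\[
\|K_\star\|\le\sqrt{\bar p},\qquad\|F^t\|\le\sqrt{\bar p}\,\lambda^t,\qquad\lambda:=\sqrt{1-1/\bar p}.
\]
For an integer $n\geq1$ and $\mu>0$, define $\mathcal C=[Z_0\ \cdots\ Z_{n-1}]$ and $\Pi=\mathcal C\mathcal C^\top(\mathcal C\mathcal C^\top+\mu I)^{-1}$. The singular value decomposition shows that $0\preceq\Pi\preceq I$ and $\|(I-\Pi)\mathcal C\|\le\sqrt\mu$.

\emph{Step 1: every gain near $K_\star\Pi$ stabilizes.} Let $\|K-K_\star\Pi\|\le\eta\le1$, and put $\tilde K=K-K_\star$, so that $\|\tilde K\|\le C$. For $h<n$, the state $F^hB\xi$ is reached from the origin by the inputs $\xi,K_\star B\xi,\dots,K_\star F^{h-1}B\xi$, whose energy is at most $(1+\bar pM^2)\|\xi\|^2$. Hence $F^hB=\mathcal C\Xi_h$ with $\|\Xi_h\|\le C$. Splitting the following sum at $h=n$ gives
\begin{equation}\label{eq:smallgain}
\sum_{h\ge0}\|\tilde KF^hB\|\le C\eta+\|K_\star\|\sum_{h\ge0}\|(I-\Pi)F^hB\|\le C(\eta+n\sqrt\mu+\lambda^n).
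\end{equation}
Suppose that the right-hand side is at most $\frac12$. The closed loop is $x_{t+1}=Fx_t+By_t$ with $y_t=\tilde Kx_t$. On every finite horizon, variation of constants yields $\sum\|y_t\|\le C\|x_0\|+\frac12\sum\|y_t\|$. Consequently $\sum_{t\ge0}\|x_t\|\le C_2\|x_0\|$, where $C_2$ depends only on $M$ and $\bar p$. By time invariance, $\|x_H\|\le C_2\|x_t\|$ for $t\le H$. Summing over $t$ gives
\begin{equation}\label{eq:half}
\|(A+BK)^H\|\le C_2^2/H\le\tfrac12\qquad\text{for }H\ge2C_2^2.
\end{equation}

\emph{Step 2: finite horizon.} Let $x_0^\top P_nx_0$ be the minimum of $\sum_{t\le n}\|x_t\|^2+\sum_{t<n}\|u_t\|^2$. Then $P_n\preceq P$, so some state on the minimizing trajectory has $\|x_t\|^2\le\bar p\|x_0\|^2/(n+1)$. Switching to $K_\star$ at that time shows that $P\preceq P_n+\bar p^2I/(n+1)$. The first optimal input is $K^{(n)}x_0$, where
\[
K^{(n)}=-(I+B^\top P_{n-1}B)^{-1}B^\top P_{n-1}A.
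\]
Comparing with the same formula for $K_\star$ gives $\|K^{(n)}-K_\star\|\le C/n$. We now fix $\eta$, then $n$, and then $\mu$, such that the right-hand side of~\eqref{eq:smallgain} is at most $\frac12$ and $\|K^{(n)}-K_\star\|\le\eta/3$.

\emph{Step 3: a polynomial in the Markov parameters.} Let $\mathcal T$ be the lower triangular block Toeplitz matrix with first column $Z_0,\dots,Z_{n-1}$. Let $\mathcal O$ stack $A,\dots,A^n$, and let $E$ select the first of $n$ stacked inputs. Solving the finite-horizon problem by least squares gives $K^{(n)}=-E(I+\mathcal T^\top\mathcal T)^{-1}\mathcal T^\top\mathcal O$. The product $\mathcal O\mathcal C$ is the Hankel matrix $\mathcal H=[Z_{a+b+1}]_{0\le a,b<n}$. Therefore
\[
K^{(n)}\Pi=-E(I+\mathcal T^\top\mathcal T)^{-1}\mathcal T^\top\mathcal H\,\mathcal C^\top(\mathcal C\mathcal C^\top+\mu I)^{-1}.
\]
The two inverted matrices are symmetric, with spectra in a compact subinterval of $(0,\infty)$ determined by $M,n,\mu$. Approximate the reciprocal uniformly on this interval by a polynomial. This yields a polynomial expression $\mathcal K$ in $Z_0,\dots,Z_{2n-1}$ and their transposes, depending only on $M$ and $\bar p$, such that $\|\mathcal K(Z)-K^{(n)}\Pi\|\le\eta/3$.

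\emph{Step 4: the design.} Fix an integer $H\ge\max\{2n,2C_2^2\}$, and set $K_0=\mathcal K(\hat Z)$ and $K_t=0$ for $t\ge1$. Each $\hat Z_h$ has range $h$ and, by~\eqref{eq:schur}, norm at most $\beta_H\sqrt m\,M^H$. Thus (D1) and (D2) hold with both the speed and $L$ equal to $2n\max\{1,\deg\mathcal K\}$. For $\delta$-accurate records, $\|\hat Z_h-Z_h\|\le\beta_H\sqrt m\,\delta$. A fixed matrix polynomial is Lipschitz on spectral-norm balls, with a constant that does not depend on the dimension. For small $\delta$ we therefore have $\|\mathcal K(\hat Z)-\mathcal K(Z)\|\le\eta/3$. Then $\|K_0-K_\star\Pi\|\le\eta$, and~\eqref{eq:half} gives (D3).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:speed}}\label{app:speed}
\begin{proof}
Step~1 uses the correction of approximate responses from system level synthesis \citep{sls}, and Step~2 uses the input-output parametrization of \citet{furieri}. Averaging local solutions, as in Step~3, is a known technique for local algorithms \citep{floreen}. We identify a matrix sequence $(X_t)$ with the power series $X=\sum_tX_t\zeta^t$. Fix $(A,B)\in\Theta(v_0)$.

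\emph{Step 1: an exponentially decaying response.} In~\eqref{eq:known}, $X_t$ has range $v_0t$ by induction. Let $n=\lceil16\bar p\rceil$, and define $X'=\sum_{t<n}(1-t/n)X_t\zeta^t$ and $U'=\sum_{t<n}(1-t/n)U_t\zeta^t$. Then
\[
(I-\zeta A)X'-\zeta BU'=I-E,\qquad E:=\frac1n\sum_{t=1}^nX_t\zeta^t.
\]
For $|\zeta|\le2^{1/n}$, the Cauchy--Schwarz inequality gives $\|E\|\le2\sqrt{\bar p/n}\le\frac12$ and $\|X'\|,\|U'\|\le2\sqrt{n\bar p}$. Put $\tilde X=X'(I-E)^{-1}$ and $\tilde U=U'(I-E)^{-1}$. By Cauchy's estimate, $\|\tilde X_t\|,\|\tilde U_t\|\le4\sqrt{n\bar p}\,\lambda^t$ with $\lambda=2^{-1/n}$. The Neumann series shows that $\tilde X_t$ has range $v_0t$ and $\tilde U_t$ has range $v_0(t+1)$.

Let $G=\zeta(I-\zeta A)^{-1}B$. Then $G_0=0$, and $G_t=Z_{t-1}$ has range $t-1$ for $t\ge1$. As formal power series,
\begin{equation}\label{eq:free}
(I-\zeta A)^{-1}=\tilde X-G\tilde U.
\end{equation}

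\emph{Step 2: conditions that involve only $G$.} The series $Q^\star=\tilde U(I-\zeta A)$ has coefficients of range $v_0(t+1)$, because $v_0\ge1$. By~\eqref{eq:free},
\[
I+GQ^\star=\tilde X(I-\zeta A),\qquad(I+GQ^\star)G=\zeta\tilde XB.
\]
Hence there is $c_1=c_1(M,\bar p)$ such that the $t$-th coefficients of these two series, and those of $Q^\star$, $\tilde X$, and $\tilde U$, have norm at most $c_1\lambda^t$. By polynomial growth, we can fix $H$ with
\begin{equation}\label{eq:H}
6(H+1)\,c_1^2\,\beta_{v_0(H+1)}^2\,\lambda^H\le\tfrac14.
\end{equation}
From here on, we work modulo $\zeta^{H+1}$, and $C_H$ denotes constants that depend only on $\Delta,m,M,\bar p,v_0,H$.

Call $Q$ \emph{admissible} if each $Q_t$ has range $v_0(t+1)$ and blocks of norm at most $c_1$. Given records, let $\hat G=\sum_{t=1}^H\hat Z_{t-1}\zeta^t$, and define the affine maps
\[
Y(Q)=I+\hat GQ,\qquad V(Q)=(I+\hat GQ)\hat G.
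\]
For admissible $Q$, the coefficients $Y_t(Q)$ and $V_t(Q)$ have range $v_0t$. If all records are $\delta$-accurate, then $\|Y_t(Q^\star)\|$ and $\|V_t(Q^\star)\|$ are at most $c_1\lambda^t+C_H\delta$. We take $\delta$ so small that this is at most $2c_1\lambda^t$ for $t\le H$.

\emph{Step 3: local programs.} Let $L_0$ be a radius, chosen below. For each node $a$, let $Q^{(a)}$ be the admissible series of least Frobenius norm that satisfies
\begin{equation}\label{eq:program}
\|Y^{ij}_t(Q)\|,\ \|V^{ij}_t(Q)\|\le2c_1\lambda^t\qquad\text{for all }t\le H,\text{ all }j,\text{ and all }i\text{ with }d(i,a)\le L_0.
\end{equation}
If there is no such series, set $Q^{(a)}=0$. This convex program involves only records within distance $L_0+v_0H$ of $a$. By Step~2, it is feasible when all records are $\delta$-accurate.

For every $\eta>0$, there are $L_0=L_0(\eta,H,\Delta)$ and probability vectors $\omega_i$, supported within distance $L_0$ of $i$, such that
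\begin{equation}\label{eq:weights}
\sum_a|\omega_i(a)-\omega_{i'}(a)|\le\eta\qquad\text{whenever }d(i,i')\le H.
\end{equation}
To see this, start with $\omega_i(a)$ proportional to $e^{-\tau d(i,a)}$. The ratio $\omega_i(a)/\omega_{i'}(a)$ lies in $[e^{-2\tau H},e^{2\tau H}]$, so the sum in~\eqref{eq:weights} is at most $\eta/2$ for small $\tau>0$. The normalizing constant is at least $1$. The mass beyond distance $L_0$ is therefore at most $\sum_{R>L_0}(1+R)^\Delta e^{-\tau R}$, which is at most $\eta/8$ for large $L_0$. Moving that mass to $i$ gives~\eqref{eq:weights}.

Define $Q^{ij}_t=\sum_a\omega_i(a)\,Q^{(a),ij}_t$, which is admissible. Block row $i$ of $Y(Q)$ or $V(Q)$ uses only rows $i'$ of $Q$ with $d(i,i')\le H$. Replacing $\omega_{i'}$ by $\omega_i$ in these rows changes each block by at most $C_H\eta$. After this replacement, the block is a convex combination of the corresponding blocks of $Y(Q^{(a)})$ or $V(Q^{(a)})$ with $d(i,a)\le L_0$. Choose $\eta$ with $C_H\eta\le c_1\lambda^H$. For $\delta$-accurate records, \eqref{eq:program} then gives
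\begin{equation}\label{eq:patched}
\|Y^{ij}_t(Q)\|,\ \|V^{ij}_t(Q)\|\le3c_1\lambda^t\qquad\text{for all }i,j\text{ and }t\le H.
\end{equation}

\emph{Step 4: the design.} Use the policy $u=Q(x-\hat Gu)$, that is, $K=(I+Q\hat G)^{-1}Q$. The series $Q\hat G$ has no constant term, and its $t$-th coefficient has range $v_0t$. The inverse is thus a finite Neumann series. For arbitrary records, this proves (D1), and (D2) with $L=2L_0+2v_0H$.

Now let the records be $\delta$-accurate. The plant is $x=Gu+y$, where $y=(\tilde X-G\tilde U)x_0$ by~\eqref{eq:free}. The policy gives $u=Qy+Q(G-\hat G)u$. The series $G-\hat G$ has no constant term, and its coefficients have $q$-norm at most $C_H\delta$. Hence $x_H$ differs from the $H$-th coefficient of $(Y(Q)\tilde X-V(Q)\tilde U)x_0$ by at most $C_H\delta\|x_0\|_q$ in the $q$-norm. By \eqref{eq:schur}, \eqref{eq:H}, and~\eqref{eq:patched},
\[
\|x_H\|_q\le(\tfrac14+C_H\delta)\|x_0\|_q,\qquad q\in\{2,\infty\}.
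\]
Decreasing $\delta$ if necessary proves (D3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
In case b), use the design of Proposition~\ref{prop:speed}. In case a), use that of Proposition~\ref{prop:lqr}, write $v_0$ for its speed in this proof, and take $v=v_0+1$. Choose the parameters as in Appendix~\ref{app:prelim}.

Consider one epoch. Let $W=\max_{k<T}\|w_k\|_q$ and $\bar\rho^i=\rho^i_{s_2+\ell}$. Below, $C$ denotes constants independent of $N$, $\kappa$, and $\varepsilon$, while $C_\kappa$ may also depend on $\kappa$. By~\eqref{eq:schur},
\begin{equation}\label{eq:fields}
\|\bar\rho\|_q\le C\|x_0\|_q,\qquad\|\bar w\|_q\le CW.
\end{equation}
Lemma~\ref{lem:learner}a) with $i=l$, together with $\sigma^i_s\le\rho^i_{s+\ell}$ and (D1), gives
\begin{align}
\|x_{s_1S}\|_q&\le C_1\|x_0\|_q+CW,\label{eq:survey}\\
\|x_k\|_q+\|u_k\|_q&\le C(\|x_0\|_q+W),\qquad k<T.\label{eq:crude}
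\end{align}

\emph{Step 1: constant matrices.} Let $(A_k,B_k)=(A,B)$ throughout the epoch, and fix a regulation slot $s$. For the analysis only, replace every record in use that is not $\delta$-accurate by the true impulse response. The resulting \emph{ideal policy} satisfies the conclusion of (D3). Write $u_k=\bar u_k+\tilde u_k$, where $\bar u_k=0$ in the first frame, and where $\bar u_k$ is the ideal policy evaluated on the actual states in the other frames.

In the first frame, $\tilde u_k$ consists of probes triggered by alarms. By~\eqref{eq:levels} and~\eqref{eq:alarm}, $\|\tilde u^i_k\|\le\Gamma^{s_2}\kappa\bar\rho^i$.

In the other frames, (D2) shows that $\tilde u^i_k=0$ unless some node $l$ with $d(i,l)\le L$ has an inaccurate record. For such a node, Lemma~\ref{lem:learner}b) gives
\[
\sigma^l_{s+1}\le\kappa\bar\rho^l+\kappa^{-s_2}\bar w^l.
\]
The states read by node $i$ lie within distance $L+v_0H\le D$ of $l$, so~\eqref{eq:local} applies to them with $s+1$ in place of $s$. In all frames, we thus have
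\[
\|\tilde u^i_k\|\le C\max_{d(i,l)\le L}\big(\kappa\bar\rho^l+\kappa^{-s_2}\bar w^l\big).
\]
By~\eqref{eq:schur} and~\eqref{eq:fields}, it follows that $\|\tilde u_k\|_q\le C\kappa\|x_0\|_q+C_\kappa W$.

The ideal closed loop is linear. Its transition matrix over the slot has $q$-norm at most $2^{-J}\Lambda^H\le\frac12$, by (D3) and~\eqref{eq:S}. Therefore
\[
\|x_{(s+1)S}\|_q\le\tfrac12\|x_{sS}\|_q+C\kappa\|x_0\|_q+C_\kappa W.
\]
Iterating from~\eqref{eq:survey} and using the choice of $s_2$ gives $\|x_T\|_q\le(\frac18+2C\kappa)\|x_0\|_q+C_\kappa W$. Since $C$ does not depend on $\kappa$, we can fix $\kappa$ so that
\begin{equation}\label{eq:epoch}
\|x_T\|_q\le\tfrac14\|x_0\|_q+C_\kappa W.
\end{equation}

\emph{Step 2: drift.} The controller is a deterministic function of the states. The actual trajectory in the epoch is therefore also the closed-loop trajectory of the constant pair $(A_0,B_0)$ under the disturbance
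\[
w'_k=w_k+(A_k-A_0)x_k+(B_k-B_0)u_k.
\]
The bound~\eqref{eq:crude} holds for time-varying matrices, so $\|w'_k\|_q\le W+C\varepsilon(\|x_0\|_q+W)$. Apply~\eqref{eq:epoch} with $w'$, and fix $\varepsilon\in(0,1]$ with $CC_\kappa\varepsilon\le\frac14$. After enlarging $C_\kappa$, we obtain
\[
\|x_T\|_q\le\tfrac12\|x_0\|_q+C_\kappa W.
\]

\emph{Step 3: all epochs.} Iterate this bound over the epochs, and use~\eqref{eq:crude} within the last one. Since $x_k$ and $u_k$ do not depend on $w_t$ for $t\ge k$, those disturbances may be set to zero. This proves~\eqref{eq:iss} with $\alpha=2^{-1/T}$. For $q=2$, Young's convolution inequality gives the gain bound of Definition~\ref{def:gain} with $b=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
a) Let $\tilde x$ be the trajectory for $\theta=0$, $x_0=0$, and $w\equiv0$. Then $\sum_k\|\tilde x_k\|^2\le b$. Consider a second run, in which $x^0_0=a>0$ and all other initial states vanish. Let $\theta^i\in\{-M,M\}$ for $1\le i\le n_v$ and $\theta^i=0$ for $i>n_v$. Set
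\[
w^i_k=-\theta^ix^{i-1}_k\quad\text{for }k<i-1,\qquad w^i_k=0\quad\text{otherwise}.
\]
Then $\theta^i$ has no effect on $x_0,\dots,x_{i-1}$, and hence none on $u_{i-1}$. Since $x^i_i=\theta^ix^{i-1}_{i-1}+u^i_{i-1}$, the signs can be chosen successively so that $|x^i_i|\ge M|x^{i-1}_{i-1}|$ for $1\le i\le n_v$. Thus $\|x_{n_v}\|\ge M^{n_v}a$.

We claim that $x^j_k=\tilde x^j_k$ whenever $j>vk$. This holds for $k=0$. If $j>v(k+1)$, every state $x^{j'}_t$ available to node $j$ at time $k$ has $j'>vt$. By induction, $u^j_k$ is the same in both runs. Moreover $k<j-1$, so the coupling term at node $j$ is canceled. This proves the claim.

A nonzero $w^i_k$ has $i\le n_v$ and $k\le i-2$. Then $(i-2)(v-1)<1$, and hence $i-1>v(i-2)\ge vk$. By the claim, $w^i_k=-\theta^i\tilde x^{i-1}_k$, so $\sum_k\|w_k\|^2\le M^2b$. Definition~\ref{def:gain} now yields $M^{2n_v}a^2\le\gamma(a^2+M^2b)+b$. Let $a\to\infty$.

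b) Take $x^0_0=1$, all other initial states zero, and $w\equiv0$. For a non-probing controller, induction gives $x^j_k=0$ for $j>k$. Hence $\theta^i$ has no effect on $x_0,\dots,x_{i-1}$, and the signs can be chosen as in part a) for all $1\le i\le N-1$.

c) The estimated matrix $\hat A$ has at most one nonzero entry in each row and column, and $B=I$. The Riccati iteration $P\mapsto I+\hat A^\top P(I+P)^{-1}\hat A$ preserves diagonal matrices, so the Riccati solution is diagonal. Consequently $K_{\mathrm{LQR}}=-(I+P)^{-1}P\hat A$, and $u^i_k$ is a multiple of $x^{i-1}_k$. In particular, the controller is non-probing.

On the ring, start as in part b). Then $x_k$ is supported at node $k\bmod N$, and $\theta^i_k$ affects the trajectory only at the times $k\equiv i-1\pmod N$. At each such time, choose $\theta^i_k\in\{-M,M\}$ so that $|\theta^i_kx^{i-1}_k+u^i_k|\ge M|x^{i-1}_k|$. Keep $\theta^i$ constant before the first of these times, and interpolate linearly between them. The drift is at most $2M/N$ per step, and $\|x_k\|\ge M^k$.
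\end{proof}

\end{document}
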